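# A Short Convergence Proof for the Exchange Algorithm in Optimal Design with Bounded Density

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

## Preface

Fedorov (1986) constructed optimal designs with bounded density by repeatedly trading a small, poorly informative part of the support for a more informative set of equal measure. His main theorem says that, for a smooth convex criterion and suitable vanishing step sizes, the criterion values tend to the optimum. As his proof requires, the traded sets must be located near the worst and the best points.

This paper derives the theorem from the tangent inequality for convex functions, applied twice at the design produced by the step. The argument is direct and gives an explicit error bound. It needs neither the existence of an optimal design nor square summability of the steps.

## 1. Introduction

The proof given here rests on one observation. The average gain of an exchange bounds the progress of that step from below, and it also bounds the remaining error from above. A large error therefore forces proportionate progress.

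A small example shows the kind of problem involved and will be useful later.

**Example 1.** A linear trend is to be estimated on $[-1,1]$ from stations that cover, with unit density, a set of length one. The determinant of the information matrix equals the variance of the station positions. It ranges from $1/12$, for an interval, to $7/12$, for the set $\{|x|\ge 1/2\}$. An exchange procedure should move the stations outwards, a few at a time.

In general, let $\Psi$ be a measure on $X$ with $1\le Q=\Psi(X)<\infty$, and let $\Xi$ be the set of probability measures (designs) $\xi\le\Psi$. For regression functions $f:X\to R^m$ and a criterion $\Phi$, write

$$M(\xi)=\int_X f(x)f^T(x)\,\xi(dx),\qquad \Phi(\xi)=\Phi[M(\xi)],\qquad \Phi^*=\inf_{\xi\in\Xi}\Phi(\xi).$$

Let $\bar\Xi\subset\Xi$ consist of the restrictions $\xi_A$ of $\Psi$ to sets $A$ with $\Psi(A)=1$. An *exchange of size* $\delta$ replaces $A$ by $(A\setminus D)\cup E$, where $D\subset A$, $E\subset X\setminus A$ and $\Psi(D)=\Psi(E)=\delta$. All sets are measurable.

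Theorem 3 of Fedorov (1986) asserts that his exchanges of sizes $\delta_s$ give $\Phi(\xi_s)\to\Phi^*$ under the following conditions:

- $X\subset R^l$ is compact, $f$ is continuous, and $\Psi$ has a continuous density;
- $\Phi$ is convex, the information matrices of $\bar\Xi$ are uniformly nonsingular, and $\Phi$ and its first two derivatives are bounded on them;
- $\delta_s\to0$, $\sum\delta_s=\infty$ and $\sum\delta_s^2<\infty$.

His proof, in the manner of Wu and Wynn (1978), expands the criterion to second order and shows that two series converge. It then rules out a nonoptimal limit by the separation theorem for optimal designs (Wynn, 1982; see also Sahm and Schwabe, 2001). That last step needs a form of the separation theorem that is uniform along the sequence, and this form is left to the reader. The method also appears in Fedorov (1989) and Fedorov and Hackl (1997). I have not been able to consult these two texts, so my comparisons refer to the 1986 paper.

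Bounding the error by a linearization goes back to Frank and Wolfe (1956). Dunn and Harshbarger (1978) analyzed that method with prescribed steps. Xu (2017, Theorem 3.3) showed that a uniformly continuous gradient and vanishing, nonsummable steps suffice for it, and his is the closest argument to the present one that I know. These results concern convex combinations of iterates, which leave $\bar\Xi$, so they do not cover exchanges. Other related procedures exchange weights between points (Böhning, 1986; Harman et al., 2020; Yang et al., 2026), select points online (Pronzato and Wang, 2020), or modify sets within a trust region (Hahn et al., 2023).

The aim of this paper is to replace the expansion, the series and the separation theorem by two inequalities. The tools are classical. Theorem 1 uses the sign argument of the Neyman–Pearson lemma, and linearization at the new iterate is familiar from proximal methods. The contribution is to combine them so that the same number appears in both inequalities.

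Section 2 bounds the error of a design. Section 3 proves convergence, and its notes treat Fedorov's choices of sets. Section 4 gives a conditional result for the problem without a density bound.

## 2. Characterization of Nearly Optimal Designs

Let $\dot\Phi(\xi)$ denote the gradient of $\Phi$ at $M(\xi)$, and put $\gamma(x,\xi)=f^T(x)\dot\Phi(\xi)f(x)$. We assume:

(a) $f$ is measurable and bounded;

(b) $\Phi$ is convex on the nonnegative definite matrices, with the value $+\infty$ allowed, and is finite and differentiable at $M(\xi)$ for every $\xi\in\bar\Xi$;

(c) $|\gamma(x,\xi)|\le K$ for $x\in X$ and $\xi\in\bar\Xi$, and an exchange of size $\delta$ changes $\gamma(x,\xi)$ by at most $\omega(\delta)$, where $\omega$ is nondecreasing and $\omega(\delta)\to0$ as $\delta\to0$.

Fedorov's conditions imply these (Note 1 below). A convex function lies above its tangents, so for $\xi\in\bar\Xi$ and $\nu\in\Xi$,

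$$\Phi(\xi)-\Phi(\nu)\le \operatorname{tr}\dot\Phi(\xi)[M(\xi)-M(\nu)]=\int_X\gamma(x,\xi)\,(\xi-\nu)(dx). \tag{1}$$

In particular $\Phi(\xi)-\Phi^*\le2K$. Below, $t_+=\max(t,0)$, and inequalities on sets are understood $\Psi$-almost everywhere.

**Theorem 1.** Assume (a)–(c). Let $\xi=\xi_A$, $\gamma=\gamma(\cdot,\xi)$, $Z\subset X$, $|d|\le K$ and $\varepsilon\ge0$. If

$$\gamma\le d+\varepsilon\ \text{ on } A\setminus Z,\qquad \gamma\ge e-\varepsilon\ \text{ on } X\setminus(A\cup Z),$$

then

$$\Phi(\xi)-\Phi^*\le(d-e)_++2\varepsilon+2K\Psi(Z).$$

**Proof.** Since $\xi$ and $\nu$ have equal mass, we may replace $\gamma$ by $\gamma-d$ in (1). Split the integral into three parts.

- On $A\setminus Z$ we have $0\le\xi-\nu\le\xi$, so this part is at most $\varepsilon$.
- On $X\setminus(A\cup Z)$ we have $\xi=0$, so this part is $\int(d-\gamma)\,d\nu\le(d-e)_++\varepsilon$.
- On $Z$ we have $|\xi-\nu|\le\Psi$, so this part is at most $2K\Psi(Z)$.

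Add these and take the supremum over $\nu$. ∎

**Note 1.** Under Fedorov's conditions, (a) and (b) are immediate, and the bounds on $f$ and $\dot\Phi$ give $K$. To obtain $\omega$, perform the exchange gradually. As $\Psi$ has a density, moving hyperplanes cut out nested parts of $D$ and $E$ of every measure $t\in[0,\delta]$. The intermediate designs lie in $\bar\Xi$, and their information matrices form a Lipschitz curve in $t$ with constant $2\sup|f|^2$. The second derivatives of $\Phi$ are bounded on this curve, so (c) holds with $\omega(\delta)=\mathrm{const}\cdot\delta$.

**Note 2.** The case $Z=\emptyset$, $d=e$, $\varepsilon=0$ is the sufficiency half of the separation theorem. The necessity half is not used in this paper.

## 3. Convergence of the Exchange Procedure

Write $\xi_s=\xi_{A_s}$ and $\gamma_s=\gamma(\cdot,\xi_s)$. Step sizes $\delta_s>0$ and tolerances $\varepsilon_s\ge0$ are given.

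**Algorithm.**

*Step a.* Choose $D_s\subset A_s$ and $E_s\subset X\setminus A_s$, each of $\Psi$-measure $\delta_s$, such that

$$\gamma_s\le d_s+\varepsilon_s\ \text{ on } A_s\setminus D_s,\qquad \gamma_s\ge e_s-\varepsilon_s\ \text{ on } X\setminus(A_s\cup E_s), \tag{2}$$

where $d_s$ and $e_s$ are the $\Psi$-means of $\gamma_s$ over $D_s$ and $E_s$.

*Step b.* Put $A_{s+1}=(A_s\setminus D_s)\cup E_s$.

Thus, up to the tolerance, the deleted set is on average no better than any point kept, and the added set is on average no worse than any point left out. Notes 1 and 2 below show that both of Fedorov's choices of sets satisfy (2) with $\varepsilon_s\to0$.

**Theorem 2.** Assume (a)–(c) and put $r_s=2\varepsilon_s+4\omega(\delta_s)+4K\delta_s$. Every run of the algorithm satisfies, for $0\le k<n$,

$$\Phi(\xi_n)-\Phi^*\le\max_{k\le s<n}r_s+2K\prod_{s=k}^{n-1}(1+\delta_s)^{-1}. \tag{3}$$

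Hence $\Phi(\xi_s)\to\Phi^*$ if $\varepsilon_s\to0$, $\delta_s\to0$ and $\sum\delta_s=\infty$.

**Proof.** Fix $s$, and let $d$ and $e$ be the means of the *new* function $\gamma_{s+1}$ over $D_s$ and $E_s$. Inequality (1) with $\xi=\xi_{s+1}$ and $\nu=\xi_s$ reads

$$\Phi(\xi_{s+1})\le\Phi(\xi_s)-\delta_s(d-e). \tag{4}$$

By (c), inequalities (2) hold for $\gamma_{s+1},d,e$ with tolerance $\varepsilon_s+2\omega(\delta_s)$. The sets $A_s$ and $A_{s+1}$ agree outside $Z=D_s\cup E_s$, so Theorem 1 applies to $\xi_{s+1}$ and gives

$$\Phi(\xi_{s+1})-\Phi^*\le(d-e)_++r_s. \tag{5}$$

Let $r$ be the maximum in (3), and put $u_s=(\Phi(\xi_s)-\Phi^*-r)_+$. Let $k\le s<n$. If $u_{s+1}>0$, then (5) gives $d-e\ge u_{s+1}$, and (4) gives $u_{s+1}\le u_s-\delta_su_{s+1}$. So, whether or not $u_{s+1}$ vanishes,

$$u_{s+1}\le u_s/(1+\delta_s).$$

Since $u_k\le2K$, this proves (3). For the last assertion use $\prod(1+\delta_s)\ge\sum\delta_s$, and let first $n$ and then $k$ tend to infinity. ∎

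**Note 1 (Fedorov's theorem).** Fedorov takes a maximum point $x_{1s}$ of $\gamma_s$ on $A_s$ and a minimum point $x_{2s}$ on $X\setminus A_s$ (take closures if the extrema are not attained). He locates $D_s$ and $E_s$ around these points. Then (2) holds with

$$\varepsilon_s=[\gamma_s(x_{1s})-d_s]+[e_s-\gamma_s(x_{2s})],$$

because both brackets are nonnegative.

His expansion (19) presupposes that this quantity is $O(\delta_s)$. We need only $\varepsilon_s\to0$. This holds whenever the sets lie within distance $o(1)$ of the two points, at any rate of shrinking: $f$ is uniformly continuous and $\dot\Phi$ is bounded, so the $\gamma_s$ are equicontinuous. Together with Note 1 of Section 2, this shows that Theorem 2 contains his Theorem 3, without the condition $\sum\delta_s^2<\infty$.

Some requirement of this kind is indispensable. Fedorov's displayed algorithm asks only that the sets *contain* the two points, and he adds the requirement of location in a note. Containment alone is not enough, since adjoining a point changes no measure. In Example 1, start from $[-1,0]$ and, apart from the adjoined points, exchange only within $[-1/2,1/2]$. The variance then never exceeds $7/24+1/8=5/12$.

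**Note 2 (best sets).** Fedorov's other choice maximizes $\int_{D}\gamma_s\,d\Psi$ and minimizes $\int_{E}\gamma_s\,d\Psi$ among admissible sets of measure $\delta_s$. Let $\Psi$ be atomless and $\delta_s\le\min(1,Q-1)$. Such sets exist: take an upper level set of $\gamma_s$ in $A_s$ and a lower level set in $X\setminus A_s$, splitting ties as needed.

Any such sets satisfy (2) with $\varepsilon_s=0$. Indeed, suppose $\gamma_s>d_s$ on a non-null part of $A_s\setminus D_s$. Trading a little of it for a part of $D_s$ on which $\gamma_s\le d_s$ would increase the integral. The same argument applies to $E_s$.

Under Fedorov's smoothness conditions, (3) shows that this rule with a constant step $\delta$ has error at most $\mathrm{const}\cdot\delta+2K(1+\delta)^{-n}$.

**Note 3 (steps of free size).** Fedorov's Algorithm 2 maximizes $\int_D\gamma_s\,d\Psi-\int_E\gamma_s\,d\Psi$ subject only to $\Psi(D)=\Psi(E)$. He warned of oscillation and suggested capping the size by a vanishing sequence.

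Oscillation does occur. In Example 1, with $\Phi=-\log\det M$, the function $\gamma$ decreases with the distance from the mean of the design. The procedure therefore alternates between $[-1,0]$ and $[0,1]$.

With the cap $\Psi(D)=\Psi(E)\le\delta_s$, bound (3) holds with $\varepsilon_s=0$, provided (a)–(c) hold and $\Psi$ is atomless. A step that reaches the cap is covered by Note 2. After a step that does not, there is a constant $c\in[-K,K]$ with $\gamma_s\le c$ on $A_{s+1}$ and $\gamma_s\ge c$ outside it. Otherwise a further small exchange would improve the choice within the cap. Theorem 1 with $Z=\emptyset$ and $d=e=c$ now gives $\Phi(\xi_{s+1})-\Phi^*\le2\omega(\delta_s)\le r_s$, so $u_{s+1}=0$. The capped procedure thus converges if $\delta_s\to0$ and $\sum\delta_s=\infty$.

## 4. The Design Problem without a Density Bound

Now let $\Xi$ consist of all probability measures on a compact set $X$. Let $f$ be continuous, and let $\Phi$ be convex, and finite and differentiable at the iterates. Start from a design with finite support.

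*Step a.* Remove a measure $\mu_s\le\xi_s$ of mass $\delta_s\in(0,1]$, taking weight from the support points in decreasing order of $\gamma_s$.

*Step b.* Place this mass at a minimum point $x_{2s}$ of $\gamma_s$ on $X$.

This is the procedure of Section 4 in Fedorov (1986), completed for the case where the worst point carries less weight than $\delta_s$.

Put $\omega_s=\sup_X|\gamma_{s+1}-\gamma_s|$. Let $d$ be the $\mu_s$-mean of $\gamma_{s+1}$, and let $e=\gamma_{s+1}(x_{2s})$. Inequality (4) is unchanged. The two steps give $\int\gamma_{s+1}\,d\xi_s\le d+2\omega_s$ and $\gamma_{s+1}\ge e-2\omega_s$ on $X$, so (1) yields

$$\Phi(\xi_{s+1})-\Phi^*\le(1-\delta_s)(d-e)+4\omega_s\le(d-e)_++4\omega_s.$$

This is (5) with $r_s=4\omega_s$, and it shows that $\Phi^*$ is finite. The recursion for $u_s$ then gives $\Phi(\xi_s)\to\Phi^*$, provided $\sum\delta_s=\infty$ and $\omega_s\to0$.

The last condition holds if $\delta_s\to0$ and the matrices $M(\xi_s)$ stay in a compact set on which the gradient of $\Phi$ is continuous. Here this is an assumption on the run, since no density bound keeps the designs away from singularity.
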